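\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A $(1.3+\epsilon)$-Approximation Algorithm for Scheduling Unrelated Crowd Workers with Concave Position-Dependent Contact Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a requester who distributes tasks to unrelated crowd workers and collects the results through opportunistic contacts. Chen obtained a randomized 1.45-approximation for the total weighted completion time when all tasks of a worker suffer the same expected contact delay. We allow the delay to depend on when the task is finished. The cost of a task may be any nonnegative, nondecreasing, concave function of its finishing time, given by a value oracle and depending on both the task and the worker. The selected worker--task pairs may also be required to form a base of a matroid. For this problem we give a deterministic polynomial-time $(1.3+\epsilon)$-approximation algorithm. The problem contains weighted completion time on unrelated machines, for which the best published ratios we know are $1.3168+\epsilon$ with machine-independent weights and $1.387$ with machine-dependent weights. A randomized version bounds the expected cost of every single task by $1.3+\epsilon$ times its fractional cost. If concavity is weakened to subadditivity, we obtain the ratio $2.3+\epsilon$. All proofs can be checked by hand.
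\end{abstract}

\section{Introduction}\label{sec:intro}
In crowdsourcing over a mobile social network, a requester hands tasks to a crowd worker when the two meet, and each result comes back at a later meeting. Chen~\cite{Chen} studied this setting with unrelated service times. In that model every task of worker $i$ is delayed by the constant $2\phi_i$, where $\phi_i$ is the mean time between contacts. The main theorem~\cite[Theorem~4.2]{Chen} rounds a time-indexed linear program (LP) so that the expected completion time of each task is at most 1.45 times its fractional value.

A constant delay is exact for exponential inter-contact times. Measured inter-contact times, however, have heavy tails~\cite{Chaintreau}. The expected wait for the next contact then depends on the time elapsed since the hand-over, and hence on the position of the task in the worker's sequence. Chen points out that the proof of the ratio 1.45 breaks down for position-dependent delays.

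This paper treats such delays whenever the resulting cost is nondecreasing and concave in the finishing time, and it lowers the ratio to $1.3+\epsilon$. The difficulty is that linearizing a concave cost gives a task a different weight on each worker and at each starting time. The published algorithms with ratios below 1.387 need a single weight per task.

\subsection{Related Work}
Without delays, the problem is $R\,\|\sum w_jC_j$, for which independent rounding gives the ratio $3/2$~\cite{SS,Skutella}. Later progress follows two lines.
\begin{itemize}
\item \textbf{Weights that may depend on the machine.} Bansal, Srinivasan and Svensson~\cite{BSS} went below $3/2$ by rounding with strong negative correlation. Among the subsequent improvements are the ratio 1.45 of Im and Li~\cite{IL23}, on which~\cite{Chen} builds, the ratio 1.398 of Harris~\cite{Harris}, and the numerically evaluated ratio 1.387 of Harris, Li, Raju and Valieva~\cite{HLRV}.
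\item \textbf{Machine-independent weights.} Li~\cite{Li25} reached $1.36+\epsilon$ by iterative rounding. Tong and Xu~\cite{TX} sharpened the analysis to $1.3168+\epsilon$. Both proofs are computer assisted.
\end{itemize}
A better ratio is known for uniform Smith ratios~\cite{KST}. For nonlinear costs, Stiller and Wiese~\cite{SW} treat a common concave function on one machine, and Makarychev and Sviridenko~\cite{MS} treat convex powers on unrelated machines.

\subsection{Our Contributions}
All results assume that costs are nonnegative and nondecreasing, and that costs and matroid independence can be evaluated in polynomial time.
\begin{itemize}
\item \textbf{Concave costs (Theorem~\ref{thm:main}).} We give a deterministic $(1.3+\epsilon)$-approximation for concave costs that depend on the task and the worker, under an arbitrary matroid base constraint. Expected completion times are concave when contacts form a renewal process with decreasing failure rate. The matroid can express, for example, replication of a task on distinct workers.
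\item \textbf{A guarantee for each task (Theorem~\ref{thm:pertask}).} In the same generality, we construct a random schedule in which each task has expected cost at most $1.3+\epsilon$ times its fractional cost. This directly strengthens~\cite[Theorem~4.2]{Chen}.
\item \textbf{Subadditive costs (Theorem~\ref{thm:subadd}).} We obtain the ratio $2.3+\epsilon$ for subadditive costs. These arise from every renewal contact process with finite mean.
\end{itemize}
Table~\ref{tab:comparison} places the main result among the closest earlier ones.

\begin{table}[ht]
\caption{Ratios and Models in the Closest Work}
\label{tab:comparison}
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Cost & Worker-dependent weights & Matroid & Ratio\\
\hline
Chen~\cite{Chen} & affine & no & no & $1.45$\\
Harris \textit{et al.}~\cite{HLRV} & linear & yes & no & $1.387$\\
Tong and Xu~\cite{TX} & linear & no & no & $1.3168+\epsilon$\\
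This paper & concave & yes & yes & $1.3+\epsilon$\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Randomly shifted geometric classes appear in~\cite{IL23,Li25}, and moves that preserve the volume of a group appear in~\cite{Li25}. Moving to the better end of a line along which the objective is concave is the idea of pipage rounding~\cite{AS}. Counting along a chain of tight sets is standard in iterative rounding~\cite{LRS}. The case of Lemma~\ref{lem:lattice} with a single cell is essentially~\cite[Theorem~3.1]{TX}. The new elements are a potential that has a concave direction even when both weights and service times are unrelated, and a lower bound that uses several Smith-ratio classes jointly.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} describes the algorithm and states the main theorem. Section~\ref{sec:ext} gives the two extensions, and Section~\ref{sec:concl} discusses limitations. The appendices contain the proofs.

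\section{Notation and Preliminaries}\label{sec:prelim}
There is a set $\mathcal M$ of crowd workers and a set $\mathcal J$ of $n$ tasks. Task $j$ has an integer service time $p_{ij}\ge0$ on worker $i$. A matroid on $\mathcal M\times\mathcal J$ is given by an independence oracle. A \emph{schedule} consists of a base $\mathcal B$ of this matroid and, for each worker, an order of its pairs in $\mathcal B$. Assigning each task to exactly one worker is the case of a partition matroid. So is assigning task $j$ to $k_j$ distinct workers.

The \emph{finishing time} $F_{ij}$ of a pair $(i,j)\in\mathcal B$ is the total service time of that pair and its predecessors on worker $i$. The goal is to minimize
\[
\sum_{(i,j)\in\mathcal B}f_{ij}(F_{ij}),
\]
and $OPT$ denotes the minimum. Each $f_{ij}:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$ is nondecreasing and can be evaluated in polynomial time. It is \emph{concave} if $f_{ij}(t+1)-f_{ij}(t)$ is nonincreasing in $t$. It is \emph{subadditive} if $f_{ij}(s+t)\le f_{ij}(s)+f_{ij}(t)$ for all $s,t$.

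To relate this to contacts, suppose that the schedule is fixed in advance and that worker $i$ receives its tasks after an expected wait $\phi_i$. Suppose that the later inter-contact times are independent and identically distributed with mean $\phi_i$. Let $U_i(t)$ be one plus the expected number of further contacts within time $t$ of the hand-over. A result is delivered at the first contact after its finishing time $t$. By Wald's identity, its expected weighted completion time is
\begin{equation}\label{eq:renewal}
f_{ij}(t)=w_j\phi_i\,\bigl(1+U_i(t)\bigr).
\end{equation}
For exponential inter-contact times this equals $w_j(2\phi_i+t)$, the objective of~\cite{Chen}. The function $U_i$ is concave whenever the inter-contact distribution has a decreasing failure rate~\cite{Brown}. Examples are mixtures of exponentials, Lomax distributions with finite mean, and Weibull distributions with shape at most one. For every distribution, $U_i$ is subadditive~\cite[Chapter~V]{Asmussen}. Our theorems apply to~\eqref{eq:renewal} when its values are available as assumed above.

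We write $z_+=\max\{z,0\}$ for the positive part of a parenthesized expression. We fix a rational $\epsilon\in(0,1]$, and we put $r=2/3$.

\section{Deterministic Algorithm with Time-indexed Approach}\label{sec:alg}
\subsection{The Relaxation}
As in~\cite{IL16}, we allow only polynomially many starting times. Let $\mathcal T$ consist of $t_0=0$, $t_1=1$ and $t_{l+1}=\lceil(1+\frac{\epsilon}{2n})t_l\rceil$ for $l\ge1$, up to the first value that is at least $2\sum_{i,j}p_{ij}$.

A \emph{rectangle} is a triple $e=(i,j,s)$ with $s\in\mathcal T$, where only $s=0$ is used if $p_{ij}=0$. We write $s_e=s$, $p_e=p_{ij}$, $c_e=s_e+p_e$ and $f_e=f_{ij}$. The relaxation is
\begin{subequations}\label{LP}
\begin{align}
\min\quad&\sum_e f_e(c_e)\,x_e \tag{\ref{LP}}\\
\text{s.t.}\quad& x\ge0,\quad \Bigl(\sum_s x_{(i,j,s)}\Bigr)_{i,j}\text{ lies in the base polytope},\label{LP:a}\\
&\sum_{e\text{ on }i:\ s_e\le t<c_e}x_e\le1\qquad\forall i\in\mathcal M,\ t\in\mathcal T.\label{LP:b}
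\end{align}
\end{subequations}
It can be solved in polynomial time~\cite{GLS}. Constraint~\eqref{LP:a} describes the base polytope $\mathcal P$ of the matroid in which each pair is replaced by its rectangles as parallel copies.

\begin{lem}\label{lem:grid}
For every schedule, LP~\eqref{LP} has an integral feasible solution that uses the same pairs and satisfies $c_e\le(1+\epsilon)F_{ij}$ for each selected rectangle $e=(i,j,s)$.
\end{lem}

We round a feasible solution $x^0$ against affine costs $b_e+w_et$ with $w_e\ge0$, chosen separately for each rectangle. For concave $f_e$ we take
\begin{equation}\label{eq:tangent}
w_e=f_e(c_e+1)-f_e(c_e),\qquad b_e=f_e(c_e)-w_ec_e .
\end{equation}
Then $f_e(t)\le b_e+w_et$ for all integers $t\ge0$. In particular, $b_e\ge0$.

\subsection{Cells and the Potential}
Discard the rectangles with $x^0_e=0$. Call $e$ \emph{inert} if $w_ep_e=0$, and \emph{active} otherwise. A selected inert rectangle is processed first if $p_e=0$ and last otherwise, so it contributes only $b_e$ to the affine cost.

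For each active rectangle, increase $w_e$ by a factor of at most $1+\epsilon$ so that $w_ep_e$ is the square of a rational. Define
\[
a_e=\sqrt{w_ep_e},\qquad \tau_e=\log_{9/4}(p_e/w_e),\qquad\text{so that}\qquad p_ew_{e'}=a_ea_{e'}\,r^{\tau_{e'}-\tau_e}.
\]

The remaining definitions concern the active rectangles of one worker $i$. Order them by nondecreasing $\tau_e$, which is Smith's rule~\cite{Smith}, and denote this order by $\prec$. For a \emph{shift} $\omega\in[0,1)$, rectangle $e$ belongs to \emph{cell} $k(e)=\lfloor\tau_e+\omega\rfloor$. For a vector $x$, put
\[
P_k(x)=\sum_{k(e)=k}p_ex_e,\qquad W_k(x)=\sum_{k(e)=k}w_ex_e,\qquad Z_k(x)=\sum_{k(e)=k}a_ex_e .
\]

The following constants are computed from $x^0$ and do not change during the rounding. Let $h_k=0.85\,Z_k(x^0)$. Let $\mathcal D_k$ be the box of all $(u_1,v_1,u_2,v_2)\ge0$ with
\[
u_1\le rh_{k-1},\qquad v_1\le\sum_{l\ge2}r^lh_{k-l},\qquad u_2\le rh_{k+1},\qquad v_2\le\sum_{l\ge2}r^lh_{k+l}.
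\]
Write $g_1=u_1+v_1$ and $g_2=u_2+v_2$. For a cell $k$ and a rectangle $e$ in it, define
\begin{align}
V_e&=\min_{\mathcal D_k}\Bigl[(a_e-h_k-g_1-g_2)_+^2+\tfrac54\bigl(g_1^2+g_2^2+v_1^2+v_2^2\bigr)\Bigr],\label{eq:V}\\
q_k&=\max_{\mathcal D_k}\Bigl[0.23\,h_k^2+0.18\,h_k(g_1+g_2)+0.15\,(g_1g_2-v_1v_2)\Bigr].\label{eq:q}
\end{align}
Since $g_1g_2-v_1v_2=u_1u_2+u_1v_2+v_1u_2$, the maximum is attained at the upper corner of the box. The minimum is a convex quadratic program of constant size. Both numbers are rational and can be computed exactly.

Informally, $V_e$ is an extra cost that the LP pays when $e$ is long compared with the load near its Smith ratio. The number $q_k$ is a reserve for rounding the last one or two rectangles of cell $k$.

Each nonempty cell is either \emph{open} or \emph{closed}. With sums ranging over cell $k$, its potential is
\[
\psi_k(x)=
\begin{cases}
2P_kW_k-Z_k^2+\sum_e x_e\bigl(1.33\,a_e^2+1.27\,V_e\bigr)+q_k&\text{if it is open},\\[3pt]
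2\sum_e a_e^2x_e+2\sum_{e\prec e'}p_ew_{e'}x_ex_{e'}&\text{if it is closed}.
\end{cases}
\]
The potentials of worker $i$ and of the whole solution are
\[
\Psi_i(x)=2\sum_{k<l}P_k(x)W_l(x)+\sum_k\psi_k(x),\qquad \Psi(x)=2\sum_eb_ex_e+\sum_i\Psi_i(x).
\]
If $x$ is integral and all cells are closed, then $\Psi(x)$ is twice the affine cost of processing the selected rectangles in the order described above.

\subsection{The Algorithm}
A rectangle is \emph{fractional} if $0<x_e<1$. Algorithm~\ref{alg} rests on three lemmas. The first bounds the initial potential, and the other two show that the rounding can be completed without increasing it.

\begin{lem}\label{lem:initial}
If all cells are open and $\omega$ is uniform in $[0,1)$, then every worker $i$ satisfies
\[
\E_\omega\Psi_i(x^0)\le2.6\sum_{e\text{ on }i}w_ec_ex^0_e .
\]
\end{lem}

\begin{lem}\label{lem:close}
Let $x\in\mathcal P$. Suppose that an open cell has at most one fractional rectangle, or exactly two whose values sum to at least $1$. Then closing the cell does not increase $\Psi(x)$.
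\end{lem}

\begin{lem}\label{lem:direction}
Let $x\in\mathcal P$ be non-integral, and suppose that every open cell has at least two fractional rectangles. After closing at most one cell to which Lemma~\ref{lem:close} applies, we can find in polynomial time a vector $\delta\ne0$ such that $x+t\delta\in\mathcal P$ for all small $|t|$ and $t\mapsto\Psi(x+t\delta)$ is concave.
\end{lem}

\begin{algorithm}[ht]
\caption{Cell Rounding}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feasible solution $x^0$ of LP~\eqref{LP} and numbers $b_e$ and $w_e\ge0$
\STATE Set $x\leftarrow x^0$ and declare all cells open. For each worker $i$, choose the shift minimizing $\Psi_i(x^0)$.
\WHILE{$x$ is not integral}
\STATE Close every open cell that has at most one fractional rectangle.
\STATE Obtain $\delta$ from Lemma~\ref{lem:direction}, closing one more cell if the lemma requires it.
\STATE Move $x$ to the endpoint of $\{x+t\delta:t\in\mathbb R\}\cap\mathcal P$ with the smaller value of $\Psi$.
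\ENDWHILE
\STATE On each worker, process the selected rectangles with $p_e=0$ first, then the active ones in the order $\prec$, and then the rest, without idle time.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:round}
Let $x^0$ be a rational feasible solution of LP~\eqref{LP}, and let $b_e$ and $w_e\ge0$ be rational. In polynomial time, Algorithm~\ref{alg} selects a base $S$ of rectangles and schedules it with finishing times $F_e$ such that
\[
\sum_{e\in S}(b_e+w_eF_e)\le\sum_ex^0_e\bigl(b_e+1.3(1+\epsilon)\,w_ec_e\bigr).
\]
\end{thm}

The constants $b_e$ are not inflated. In the model of~\cite{Chen}, they are exactly the weighted contact delays. Applying Theorem~\ref{thm:round} with~\eqref{eq:tangent} gives the main result.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:prelim}, suppose that all $f_{ij}$ are concave. For every $\epsilon>0$, a deterministic algorithm computes a schedule of cost at most $(1.3+\epsilon)\,OPT$ in time polynomial in the input size and $1/\epsilon$.
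\end{thm}

Lemmas~\ref{lem:close} and~\ref{lem:direction} are proved in Appendix~\ref{app:round}, Lemma~\ref{lem:initial} in Appendix~\ref{app:initial}, and the remaining statements in Appendix~\ref{app:thms}.

\section{Per-Task Guarantees and Subadditive Costs}\label{sec:ext}
Let $C_j$ be the total cost of the selected pairs of task $j$. For a feasible solution $x^0$ of LP~\eqref{LP}, the fractional cost of task $j$ is $C_j^*=\sum_{e=(i,j,s)}f_e(c_e)x^0_e$.

\begin{thm}\label{thm:pertask}
Suppose that all $f_{ij}$ are concave. For every rational feasible $x^0$ and every $\epsilon>0$, we can compute in polynomial time a distribution over polynomially many schedules such that $\E[C_j]\le(1.3+\epsilon)\,C_j^*$ for every task $j$.
\end{thm}

The rounding does not use the particular form of $\mathcal T$. Theorem~\ref{thm:pertask} therefore also applies to solutions of the LP with unit time steps used in~\cite{Chen}.

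Periodic contacts make~\eqref{eq:renewal} a step function, which is not concave. The next theorem covers this case.

\begin{thm}\label{thm:subadd}
In the model of Section~\ref{sec:prelim}, suppose that all $f_{ij}$ are subadditive. For every $\epsilon>0$, there is a deterministic polynomial-time $(2.3+\epsilon)$-approximation algorithm.
\end{thm}

Both proofs are in Appendix~\ref{app:thms}.

\section{Concluding Remarks}\label{sec:concl}
We have shown that unrelated crowd workers can be scheduled within a factor of $1.3+\epsilon$ when costs are nondecreasing and concave in the finishing time, even under a matroid base constraint. Some restriction on the costs is necessary. If $f_{ij}$ is zero up to a common deadline and positive afterwards, deciding whether $OPT=0$ is the NP-hard makespan problem.

The work has three limitations. The constant 1.3 is not claimed to be optimal. The benchmark is the best schedule fixed in advance, not the best policy that reacts to realized contacts. Finally, the results are theoretical, and the algorithm has not been evaluated experimentally.

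\begin{thebibliography}{99}\small
\bibitem{AS} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{BSS} N.~Bansal, A.~Srinivasan and O.~Svensson. Lift-and-round to improve weighted completion time on unrelated machines. \emph{SIAM J. Comput.} 50(3), 2021.
\bibitem{Brown} M.~Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \emph{Ann. Probab.} 8, 1980.
\bibitem{CV} R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures Algorithms} 20, 2002.
\bibitem{Chaintreau} A.~Chaintreau, P.~Hui, J.~Crowcroft, C.~Diot, R.~Gass and J.~Scott. Impact of human mobility on opportunistic forwarding algorithms. \emph{IEEE Trans. Mobile Comput.} 6, 2007.
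\bibitem{Chen} C.-Y.~Chen. Approximation algorithms for scheduling unrelated crowd workers with contact delays in mobile social networks. arXiv:2603.26129, 2026.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Harris} D.~G.~Harris. Dependent rounding with strong negative-correlation, and scheduling on unrelated machines to minimize completion time. \emph{ACM Trans. Algorithms} 22, 2025.
\bibitem{HLRV} D.~G.~Harris, G.~Z.~Li, N.~Raju and R.~Valieva. The Dirichlet mechanism for rounding with strong negative correlation, with applications. arXiv:2605.25078, 2026.
\bibitem{IL16} S.~Im and S.~Li. Better unrelated machine scheduling for weighted completion time via random offsets from non-uniform distributions. \emph{FOCS}, 2016.
\bibitem{IL23} S.~Im and S.~Li. Improved approximations for unrelated machine scheduling. \emph{SODA}, 2023.
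\bibitem{KST} C.~Kalaitzis, O.~Svensson and J.~Tarnawski. Unrelated machine scheduling of jobs with uniform Smith ratios. \emph{SODA}, 2017.
\bibitem{LRS} L.~C.~Lau, R.~Ravi and M.~Singh. \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.
\bibitem{Li25} S.~Li. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. \emph{SODA}, 2025.
\bibitem{MS} K.~Makarychev and M.~Sviridenko. Optimization problems with diseconomies of scale via decoupling. arXiv:1404.3248, 2014.
\bibitem{SS} A.~S.~Schulz and M.~Skutella. Scheduling unrelated machines by randomized rounding. \emph{SIAM J. Discrete Math.} 15, 2002.
\bibitem{Skutella} M.~Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. \emph{J. ACM} 48, 2001.
\bibitem{Smith} W.~E.~Smith. Various optimizers for single-stage production. \emph{Naval Res. Logist. Quart.} 3, 1956.
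\bibitem{SW} S.~Stiller and A.~Wiese. Increasing speed scheduling and flow scheduling. \emph{ISAAC}, 2010.
\bibitem{TX} W.~Tong and Y.~Xu. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\varepsilon)$-approximation. arXiv:2608.15496, 2026.
\end{thebibliography}

\appendix

\section{Proofs for the Rounding Steps}\label{app:round}
\subsection{Proof of Lemma~\ref{lem:direction}}
\textit{Step 1 (matroid equations).} Let $N$ be the number of fractional rectangles. The vector $\delta$ will be supported on them.

The sets $T$ with $x(T)=\operatorname{rank}(T)$ are closed under union and intersection, and they include the ground set. Call the differences of consecutive members of a maximal chain of these tight sets \emph{parts}. Every tight set is a union of parts. Hence $x+t\delta\in\mathcal P$ for small $|t|$ whenever $\delta$ sums to zero on each part.

The $x$-value of a part is an integer, so a part contains either no fractional rectangle or at least two. The parts thus impose at most $N/2$ equations. They can be computed by submodular function minimization~\cite{GLS}.

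\textit{Step 2 (segments).} Call a fractional rectangle of a closed cell \emph{loose}. On each worker, list the open cells and the loose rectangles in the order $\prec$. Cut this list into \emph{segments}, starting from the front:
\begin{itemize}
\item If the first remaining item is an open cell, it forms a segment.
\item If it is a loose rectangle and another item follows, these two items form a segment.
\item If it is a loose rectangle and nothing follows, it forms a \emph{free} segment.
\end{itemize}
Every segment that is not free contains at least two fractional rectangles.

For a segment $s$, put $P_s=\sum_{e\in s}p_e\delta_e$ and $W_s=\sum_{e\in s}w_e\delta_e$. The coefficient of $t^2$ in $\Psi_i(x+t\delta)$ is
\begin{equation}\label{eq:curv}
2\sum_{s\text{ before }s'}P_sW_{s'}+\sum_sD_s .
\end{equation}
Here $D_s=0$ if $s$ is free, and $D_s=2p_ew_{e'}\delta_e\delta_{e'}$ if $s$ consists of loose rectangles $e\prec e'$. If $s$ contains the open cell $k$, with or without a preceding loose rectangle, then
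\[
D_s=2P_s\,W_k(\delta)-Z_k(\delta)^2 .
\]
In every case, $P_s=0$ implies $D_s\le0$.

Impose $P_s=0$ for all segments that are not free. These are at most $N/2$ further equations. If there are fewer than $N$ equations in total, they have a nonzero solution $\delta$. A free segment is last on its worker, so the first sum in~\eqref{eq:curv} vanishes, and we are done.

\textit{Step 3 (the tight case).} Otherwise both counts equal $N/2$. The parts and the segments then form two perfect matchings on the fractional rectangles. The two values in each part sum to $1$, so the two values in some segment $s^*$ sum to at least $1$. If $s^*$ is an open cell, close it, as Lemma~\ref{lem:close} permits. Now $s^*$ consists of two loose rectangles.

Drop the equation of $s^*$. For each segment $s$ after $s^*$ on the same worker, replace $P_s=0$ by $W_s=0$.

The union of the two matchings consists of even cycles, possibly of length two. Deleting $s^*$ turns one of them into a path with an odd number of edges, whose ends are the two rectangles of $s^*$. Each edge of this path carries a homogeneous equation with two positive coefficients. Hence there is a solution $\delta\ne0$ that is supported on the path and alternates in sign along it.

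The two rectangles of every segment, including $s^*$, now have opposite signs or are both zero. So $D_s\le0$ for every segment of two loose rectangles. A segment that is an open cell has $P_s=0$ or $W_s=0$, so there $D_s=-Z_k(\delta)^2\le0$. Finally, if $s$ is before $s'$, then $P_s=0$ or $W_{s'}=0$. Thus~\eqref{eq:curv} is nonpositive on every worker. \qed

\subsection{Proof of Lemma~\ref{lem:close}}
\textit{Step 1 (reduction).} All sums range over the cell $k$ in question, and $h=h_k$. For $e\prec e'$ we have $p_ew_{e'}\le a_ea_{e'}$. By the Cauchy--Schwarz inequality, $Z_k^2\le P_kW_k$. The closed potential is therefore at most
\[
2\sum_ea_e^2x_e+Z_k^2-\sum_ea_e^2x_e^2\le2P_kW_k-Z_k^2+\sum_ea_e^2x_e(2-x_e).
\]
So it suffices to prove $\sum_e\gamma_e(x_e)\le q_k$, where
\[
\gamma_e(y)=y\bigl[(0.67-y)a_e^2-1.27\,V_e\bigr].
\]
We have $\gamma_e(y)\le0$ for $y=0$ and for $y\ge0.67$. Also, $\gamma_e$ is nonincreasing on $[\frac12,1]$, and $q_k\ge0$. Let $y$ be the minimum of $\frac12$ and the smallest fractional value in the cell. If there is a second fractional value, it is at least $1-y$. The lemma thus reduces to two claims about arbitrary rectangles $e,e'$ of the cell:
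\begin{enumerate}
\item[(i)] $\gamma_e(y)\le q_k$ for $0<y\le\frac12$;
\item[(ii)] $\gamma_e(y)+\gamma_{e'}(1-y)\le q_k$ for $0.33\le y\le\frac12$.
\end{enumerate}

\textit{Step 2 (eliminating $a_e$ and $a_{e'}$).} For $0\le d<c$ and $a,H\ge0$, maximizing over $a$ shows that
\begin{equation}\label{eq:legendre}
da^2-c\,(a-H)_+^2\le\frac{cd}{c-d}\,H^2 .
\end{equation}
Take the point of $\mathcal D_k$ that attains $V_e$, and put $G=g_1+g_2$. By~\eqref{eq:legendre},
\[
\gamma_e(y)\le A\,(h+G)^2-B\,(g_1^2+g_2^2+v_1^2+v_2^2),
\]
where
\[
A=\frac{1.27\,y\,(0.67-y)}{0.6+y}=1.27\Bigl(1.27-y-\frac{0.762}{0.6+y}\Bigr),\qquad B=1.5875\,y .
\]
The function $A$ is concave and decreases for $y\ge0.28$. Its maximum is $1.27(\sqrt{1.27}-\sqrt{0.6})^2<0.16$.

Let $\nu=\min\{0.15,2B\}$ and $E=B/2+\nu/4$. Since $g_1g_2\ge v_1v_2$ and $\nu\le2B$,
\[
B\,(g_1^2+g_2^2+v_1^2+v_2^2)+0.15\,(g_1g_2-v_1v_2)\ge B\,(g_1^2+g_2^2)+\nu g_1g_2\ge E\,G^2 .
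\]

For the second rectangle, Cauchy--Schwarz applied to~\eqref{eq:V} gives $V_{e'}\ge(a_{e'}-h)_+^2/2.6$. Apply~\eqref{eq:legendre} with $c=127/260$ and $d=y-0.33$. For $0.33\le y\le\frac12$ this yields
\[
\gamma_{e'}(1-y)\le\frac{c\,(1-y)}{c+0.33-y}\,(y-0.33)\,h^2\le0.767\,(y-0.33)\,h^2,
\]
because the fraction increases in $y$ and is below $0.767$ at $y=\frac12$.

Put $\Pi=0.23$ for claim (i) and $\Pi=0.23-0.767(y-0.33)$ for claim (ii). Bound $q_k$ from below by evaluating~\eqref{eq:q} at the chosen point. Each claim then follows from
\begin{equation}\label{eq:form}
(\Pi-A)\,h^2+2\,(0.09-A)\,hG+(E-A)\,G^2\ge0\qquad\text{for all }h,G\ge0 .
\end{equation}

\textit{Step 3 (claim (i)).} If $2B<0.15$, then $A\le1.42\,y\le B=E<0.075$, and all coefficients in~\eqref{eq:form} are nonnegative. Otherwise $E=0.79375\,y+0.0375$, and expanding gives
\begin{align*}
(0.6+y)\bigl[(\Pi-A)(E-A)-(A-0.09)^2\bigr]
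&=0.000315+0.03560875\,y\\
&\qquad-0.381714375\,y^2+1.0080625\,y^3\\
&\ge0.000315+y\,\bigl(0.0356-0.3818\,y+1.008\,y^2\bigr).
\end{align*}
The last quadratic is at least $0.0356-0.3818^2/4.032>-0.0006$. As $y\le\frac12$, the whole expression is positive. Together with $\Pi>A$, this proves~\eqref{eq:form}.

\textit{Step 4 (claim (ii)).} Write $y=\frac12-s$ with $0\le s\le0.17$. Again $E=0.79375\,y+0.0375$. On this range $0.098\le A\le0.154$, and the tangent at $y=\frac12$ gives $A\le0.0982+0.471\,s$. Since $\Pi=0.09961+0.767\,s$, we have $\Pi-A\ge0.0014+0.296\,s>0$.

If $s\le0.1$, then $E-A\ge0.2$, and
\[
(A-0.09)^2\le(0.0082+0.471\,s)^2\le0.00007+0.03\,s\le(\Pi-A)(E-A).
\]
If $s\ge0.1$, then $\Pi-A\ge0.031$ and $E-A\ge0.145$, and
\[
(A-0.09)^2\le0.064^2<0.031\cdot0.145\le(\Pi-A)(E-A).
\]
So~\eqref{eq:form} holds in both cases. \qed

\section{Proof of Lemma~\ref{lem:initial}}\label{app:initial}
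Fix a worker and consider only its active rectangles. In this appendix $P_k$, $W_k$ and $Z_k$ are evaluated at $x^0$. Let $R$ be the matrix with entries $R_{kl}=r^{|k-l|}$. For a set $S$ of rectangles, define
\[
L(S)=\sum_{e,e'\in S}a_ea_{e'}\,r^{|k(e)-k(e')|}.
\]
Double sums range over ordered pairs and include $e=e'$ unless stated otherwise.

\begin{lem}\label{lem:lattice}
For every shift and every set $S$,
\[
L(S)\ge\sum_{e\in S}\bigl(2a_e(Rh)_{k(e)}+V_e\bigr)-h^{\top}Rh .
\]
\end{lem}
\begin{proof}
Starting at time $0$, place intervals $H_k$ of length $h_kr^{-k}$ consecutively in increasing order of $k$. Let $\sigma(t)=r^{2k}$ on $H_k$, and let $\sigma(t)=0$ after the last interval. Put $Y(t)=\int_t^\infty\sigma$.

Separately, starting at time $0$, place intervals $I_e$ of length $a_er^{-k(e)}$ for $e\in S$ consecutively in the order $\prec$. Direct integration gives
\[
L(S)=2\sum_{e\in S}\int_{I_e}r^{2k(e)}\,t\,dt,\qquad h^\top Rh=2\int_0^\infty t\,\sigma(t)\,dt=2\int_0^\infty Y(t)\,dt .
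\]
The intervals $I_e$ are disjoint and $Y\ge0$, so
\[
L(S)+h^\top Rh\ge2\sum_{e\in S}\int_{I_e}\bigl(r^{2k(e)}t+Y(t)\bigr)\,dt .
\]

Fix $e$ and let $k=k(e)$. The function $r^{2k}t+Y(t)$ is convex and takes its minimum value $r^k(Rh)_k$ throughout $H_k$. Let $\chi(t)\ge0$ be its excess over this minimum. It remains to show that $2\int_I\chi\ge V_e$ for every interval $I\subseteq[0,\infty)$ of length $a_er^{-k}$.

Multiply all times by $r^k$ and $\sigma$ by $r^{-2k}$. This leaves $\int_I\chi$ unchanged. Now $I$ has length $a_e$, the interval $H_{k+l}$ has length $r^{-l}h_{k+l}$ and carries $\sigma=r^{2l}$, and $\chi'=1-\sigma$.

If $a_e\le h_k$, then $V_e=0$ and there is nothing to prove. Otherwise slide $I$ until it contains $H_k$. By convexity, this does not increase the integral.

\emph{Left of $H_k$.} Let $g_1$ be the length of this part of $I$. Put $u_1=\min\{g_1,rh_{k-1}\}$ and $v_1=g_1-u_1$. We have $\sigma-1=\frac54$ on $H_{k-1}$, and $\sigma-1\ge\frac52$ further left. At distance $t$ from $H_k$, therefore, $\chi\ge\frac54t+\frac54(t-rh_{k-1})_+$. This part contributes at least $\frac54(g_1^2+v_1^2)$ to $2\int_I\chi$.

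\emph{Right of $H_k$.} This part has length $\ell=a_e-h_k-g_1$. Let $\eta(t)$ be the integral of $\sigma$ from the right end of $H_k$ to $t$, and let $g_2$ be its value at the right end of $I$. Put $u_2=\min\{g_2,rh_{k+1}\}$ and $v_2=g_2-u_2$.

The integral of $\sigma$ over $H_{k+l}$ is $r^lh_{k+l}$. We have $1-\sigma=\frac54\sigma$ on $H_{k+1}$, and $1-\sigma\ge\frac52\sigma$ further right. Hence $\chi\ge\frac54\eta+\frac54(\eta-rh_{k+1})_+$. Since $dt=d\chi+d\eta$, this part contributes
\[
2\int\chi\,d\chi+2\int\chi\,d\eta\ge(\ell-g_2)^2+\tfrac54\,(g_2^2+v_2^2).
\]

The point $(u_1,v_1,u_2,v_2)$ lies in $\mathcal D_k$. By~\eqref{eq:V}, the two contributions sum to at least $V_e$.
\end{proof}

We will use the following property of a uniform shift. If $|\tau_e-\tau_{e'}|=l+u$ with $l$ an integer and $0\le u<1$, then
\begin{equation}\label{eq:shift}
|k(e)-k(e')|=l\ \text{ with probability }1-u,\qquad |k(e)-k(e')|=l+1\ \text{ with probability }u .
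\end{equation}

\begin{lem}\label{lem:kernel}
Let $\beta=1.27\,(2\cdot0.85-0.85^2)=1.241425$. Then
\[
\E_\omega\Bigl[2\sum_{k\le l}P_kW_l-\sum_kZ_k^2\Bigr]\le\E_\omega\Bigl[\beta\,Z^\top RZ-\sum_kq_k\Bigr].
\]
\end{lem}
\begin{proof}
Put $z_e=a_ex^0_e\ge0$. We express both sides through kernels in $\Delta=|\tau_e-\tau_{e'}|$.

On the left, the symmetrized coefficient of $z_ez_{e'}$ is $r^\Delta$ if the two rectangles lie in different cells. It is $r^\Delta+r^{-\Delta}-1$ if they lie in the same cell. By~\eqref{eq:shift}, the left side equals $\sum_{e,e'}z_ez_{e'}M(\Delta)$, where
\[
M(\Delta)=r^\Delta+(1-\Delta)_+\,(r^{-\Delta}-1).
\]

For the right side, evaluate~\eqref{eq:q} at the upper corner of $\mathcal D_k$ and sum over all integers $k$. Empty cells add only nonnegative terms. This gives $\sum_kq_k\le\sum_{k,k'}\kappa_{|k-k'|}h_kh_{k'}$ with
\[
\kappa_0=0.23,\quad \kappa_1=0.18\,r,\quad \kappa_2=(0.18+0.075)\,r^2,\quad \kappa_l=(0.18+0.15)\,r^l\ \ (l\ge3).
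\]
Hence $\beta Z^\top RZ-\sum_kq_k\ge\sum_{k,k'}\Theta_{|k-k'|}Z_kZ_{k'}$, where $\Theta_l=\beta r^l-0.7225\,\kappa_l$. These numbers satisfy
\[
\Theta_0\ge1.075,\qquad\Theta_1\ge0.74,\qquad\Theta_l\ge r^l\quad(l\ge1).
\]
By~\eqref{eq:shift}, the right side is at least $\sum_{e,e'}z_ez_{e'}\Theta(\Delta)$, where $\Theta(\cdot)$ interpolates the sequence $(\Theta_l)$ linearly.

Let $K(u)=(1-|u|)_+(1-3|u|)$. We claim that
\begin{equation}\label{eq:pointwise}
\Theta(\Delta)-M(\Delta)\ge0.075\,K(1.25\,\Delta)\qquad\text{for all }\Delta\ge0 .
\end{equation}
For $\Delta\ge1$ the right side is zero, and $\Theta(\Delta)\ge r^\Delta=M(\Delta)$ by convexity of $r^\Delta$.

For $\Delta\le1$, put $\lambda=\ln\frac32=0.40546\ldots$. Then
\[
M(\Delta)=2\cosh(\lambda\Delta)-1-\Delta\,\bigl(\exp(\lambda\Delta)-1\bigr).
\]
In the power series of this function, every coefficient of degree at least four is negative. Therefore
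\[
M(\Delta)\le1-(\lambda-\lambda^2)\Delta^2-\tfrac12\lambda^2\Delta^3\le1-0.241\,\Delta^2-0.082\,\Delta^3,
\]
and so
\[
\Theta(\Delta)-M(\Delta)\ge0.075-0.335\,\Delta+0.241\,\Delta^2+0.082\,\Delta^3 .
\]
On $[0.8,1]$ this cubic is increasing and positive, while $K(1.25\Delta)=0$. On $[0,0.8]$ it exceeds $0.075\,K(1.25\Delta)$ by
\[
\Delta\,\bigl(0.04-0.1105625\,\Delta+0.082\,\Delta^2\bigr).
\]
This is nonnegative because $0.1105625^2<4\cdot0.04\cdot0.082$. So~\eqref{eq:pointwise} holds.

It remains to show that $K$ is a positive semidefinite kernel. Its Fourier transform is even, and at $\xi>0$ it equals
\[
\frac{4\,\bigl(\xi(2+\cos\xi)-3\sin\xi\bigr)}{\xi^3}.
\]
This is nonnegative by the Cusa--Huygens inequality. Indeed, $\xi-3\sin\xi/(2+\cos\xi)$ vanishes at $0$ and has derivative $(1-\cos\xi)^2/(2+\cos\xi)^2$. By Fourier inversion,
\[
\sum_{e,e'}z_ez_{e'}\,K\bigl(1.25\,(\tau_e-\tau_{e'})\bigr)\ge0 .
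\]
Multiplying~\eqref{eq:pointwise} by $z_ez_{e'}\ge0$ and summing completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:initial}]
The matrix of~\eqref{LP:b} is an interval matrix and hence totally unimodular. So there is a random set $S$ of active rectangles with pairwise disjoint intervals $[s_e,c_e)$ such that $\Pr[e\in S]=x^0_e$. We take $S$ independent of $\omega$. Put $Q=\sum_ea_e^2x^0_e$.

For $e'\in S$, the number $c_{e'}$ is at least $p_{e'}$ plus the lengths of the earlier rectangles of $S$. Moreover, $p_ew_{e'}\ge a_ea_{e'}r^{|\tau_e-\tau_{e'}|}$ for all $e,e'$. Hence
\[
2\sum_ew_ec_ex^0_e\ge2Q+\E_S\sum_{e\ne e'\in S}a_ea_{e'}\,r^{|\tau_e-\tau_{e'}|}.
\]
With the notation of~\eqref{eq:shift},
\[
\frac{\E_\omega\,r^{|k(e)-k(e')|}}{r^{|\tau_e-\tau_{e'}|}}=\Bigl(1-\frac u3\Bigr)\Bigl(\frac32\Bigr)^u\le\frac{9}{8\exp(1)\ln(3/2)}<1.021<\frac{1.3}{1.27},
\]
where the maximum is attained at $u=3-1/\ln\frac32$. The diagonal terms of $L(S)$ have expectation $Q$. It follows that
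\[
2.6\sum_ew_ec_ex^0_e\ge2.6\,Q+1.27\,\bigl(\E_\omega\E_SL(S)-Q\bigr)=1.33\,Q+1.27\,\E_\omega\E_SL(S).
\]
By Lemma~\ref{lem:lattice} and $h=0.85\,Z$, the right side is at least
\[
\E_\omega\Bigl[\sum_ex^0_e\bigl(1.33\,a_e^2+1.27\,V_e\bigr)+\beta\,Z^\top RZ\Bigr].
\]
By Lemma~\ref{lem:kernel}, this is at least $\E_\omega\Psi_i(x^0)$.
\end{proof}

\section{Proofs of the Remaining Statements}\label{app:thms}
\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Put $\mu=\epsilon/(2n)$. If an integer $t$ satisfies $t_l<t\le t_{l+1}$, then $t_{l+1}\le(1+\mu)t_l+1\le(1+\mu)t$. So rounding an integer up to $\mathcal T$ multiplies it by at most $1+\mu$.

Start the pairs of length zero at time $0$. Process the other pairs of each worker in the given order, starting each at the first point of $\mathcal T$ at which the worker is free. A worker has at most $n$ pairs. By induction, each finishing time grows by a factor of at most $(1+\mu)^n\le1+\epsilon$. In particular, all starting times stay within the range of $\mathcal T$.
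\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
As $\omega$ runs through $[0,1)$, each $k(e)$ changes at most once. The best shift of each worker can therefore be found by enumeration, using only comparisons of rationals. For the increased weights, Lemma~\ref{lem:initial} gives
\[
\Psi(x^0)\le2\sum_ex^0_e\,(b_e+1.3\,w_ec_e).
\]

Closing a cell does not increase $\Psi$, by Lemma~\ref{lem:close}. Moving $x$ does not increase $\Psi$ either, because a concave function on an interval attains its minimum at an endpoint. Each move lowers the dimension of the smallest face of $\mathcal P$ containing $x$. Hence the number of iterations is at most the number of rectangles.

The endpoints can be computed in polynomial time~\cite{GLS}. The equations defining $\delta$ have coefficients $1$, $p_e$ and $w_e$, so $\delta$ can be taken integral and of polynomial size. Each move thus multiplies the common denominator of $x$ by an integer of polynomial size, and all numbers keep polynomial size.

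The final $x$ is the incidence vector of a base. Close all remaining cells by Lemma~\ref{lem:close}. Then $\Psi(x)$ is twice the affine cost of the output for the increased weights. These weights lie between the original ones and $1+\epsilon$ times the original ones, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=1.3(1+\epsilon)$, let $x^0$ be feasible, and choose $b_e$ and $w_e$ by~\eqref{eq:tangent}. Since $b_e\ge0$, Theorem~\ref{thm:round} gives a schedule with
\begin{equation}\label{eq:lprel}
\sum_{e\in S}f_e(F_e)\le\sum_{e\in S}(b_e+w_eF_e)\le\alpha\sum_ex^0_e\,(b_e+w_ec_e)=\alpha\sum_ef_e(c_e)\,x^0_e .
\end{equation}
For a nonnegative concave $f$, the ratio $f(t)/t$ is nonincreasing in $t\ge1$. Together with monotonicity, this shows that $c\le(1+\epsilon)F$ implies $f(c)\le(1+\epsilon)f(F)$. By Lemma~\ref{lem:grid}, the optimum of LP~\eqref{LP} is at most $(1+\epsilon)\,OPT$. Taking $x^0$ optimal and rescaling $\epsilon$ proves the theorem.
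\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pertask}]
We use the decomposition method of Carr and Vempala~\cite{CV}. For a schedule $\Lambda$, let $C(\Lambda)$ be its vector of task costs. For any rational vector $y\ge0$, the functions $y_jf_{ij}$ are concave. So~\eqref{eq:lprel} yields in polynomial time a schedule with $y\cdot C(\Lambda)\le\alpha\,y\cdot C^*$.

Consider the following system in the variables $(y,z)$:
\[
y\ge0,\qquad\alpha\,y\cdot C^*\le z-1,\qquad y\cdot C(\Lambda)\ge z\ \text{ for all schedules }\Lambda .
\]
For any point that satisfies the first two constraints, the schedule above violates the third. The ellipsoid method~\cite{GLS} therefore produces polynomially many schedules whose constraints already make the system infeasible.

Some convex combination of their cost vectors is at most $\alpha C^*$ in every coordinate. Otherwise a separating vector $y\ge0$, suitably scaled, would give a solution of this smaller system. We find the combination by linear programming and then rescale $\epsilon$.
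\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subadd}]
Put $c'_e=\lceil c_e/(1+\epsilon)\rceil$ and $b_e=f_e(c'_e)$. Let $x^0$ minimize $\sum_eb_ex_e$ subject to~\eqref{LP:a} and~\eqref{LP:b}. The solution in Lemma~\ref{lem:grid} has $c'_e\le F_{ij}$, so this minimum is at most $OPT$.

If $p_e=0$, put $w_e=0$; such a rectangle finishes at time $0$ and costs $b_e$. Otherwise put $w_e=b_e/c'_e$. Monotonicity and subadditivity then give
\[
f_e(t)\le(1+t/c'_e)\,f_e(c'_e)=b_e+w_et\qquad\text{for all integers }t\ge0 .
\]
In both cases $w_ec_e\le(1+\epsilon)b_e$. By Theorem~\ref{thm:round}, the output costs at most $\bigl(1+1.3(1+\epsilon)^2\bigr)\,OPT$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\end{document}
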